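\documentclass[journal,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An Elementary Proof of the Outage Exponent Formula for the Jacobi Optical MIMO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical fiber with strongly coupled modes is often modelled by an $N_r\times N_t$ corner of an $N\times N$ Haar unitary matrix. For $N_t\le N_r$ and $N_t+N_r\le N$, with the signal-to-noise ratio and the ratios of the dimensions fixed, a theorem of Karadimitrakis, Moustakas and Vivo expresses the exponent of the outage probability for isotropic Gaussian input through a constrained minimum of a convex Coulomb energy. In this paper we give a short proof of the whole theorem, starting from the joint density of the eigenvalues. The upper and the lower bound come from a single observation: mixing an ordered configuration with a fraction $\varepsilon$ of any other one leaves every gap at least $1-\varepsilon$ times as long. The proof needs no large deviation theory, no compactness argument, no truncation of the logarithm and no evaluation of the partition function. It also gives explicit two-sided bounds for every number of channels, which show that at each fixed positive rate the error in the exponent is $O(\log N_t/N_t)$.
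\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ulti-mode} and multi-core fibers carry several data streams at once. When the streams are strongly coupled, the channel matrix is commonly taken to be a corner of a random unitary matrix \cite{Winzer,Dar}. Optical links must operate at very low outage, so their design depends on the far tail of the mutual information. Karadimitrakis, Moustakas and Vivo \cite{KMV} computed this tail for a large number of channels by treating the eigenvalues as a Coulomb gas. Their computation rests on Theorem~1 of \cite{KMV}, which says that the energy of the gas is convex, that it has a unique minimizing density, and that its constrained minimum gives the outage exponent. They justify it by reference to the large deviation principles for Gaussian and Wishart matrices \cite{BAG,HP98}.

Several complete proofs of the underlying large deviation principle are available. For the present ensemble it is due to Hiai and Petz \cite[Prop.~2.1]{HP06}. They evaluate the partition function by Selberg's integral and prove the upper bound by truncating the logarithm. For the lower bound they regularize the target measure in three steps and pass to the limit in Riemann sums. The minimizer is then obtained from potential theory and free probability. A more economical route is that of Garc\'ia-Zelada \cite{GZ}, which obtains the lower bound from independent samples and the variational formula for entropy. It still uses truncation and weak compactness, and one has to verify that measures of finite energy can be approximated by measures of finite entropy. The recent treatment of Wang and Zeng \cite{WZ} uses a Fatou-type lemma for one bound and $U$-statistics for the other. These works prove more general statements than the outage problem requires. Each of them handles the two bounds by different limiting arguments in the space of measures.

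In this paper, we derive both bounds from one inequality, at a fixed number of channels. We regard an ordered vector of eigenvalues and a probability measure as objects of the same kind, namely nondecreasing functions on $(0,1)$. Mixing such a function with a small amount of another one can raise the interaction energy only slightly. Mixing with the identity function turns eigenvalues into a density, which gives the upper bound. Mixing with all ordered vectors turns a discretized density into a set of known volume, which gives the lower bound. The singularities of the energy at $0$, at $1$ and at collisions are covered together. The passage to the limit then uses only the continuity of a convex function of one real variable. We also prove the two statements about the energy directly, so the joint density of the eigenvalues is the only input from random matrix theory.

The ingredients have precedents. Mixing quantile functions is McCann's displacement interpolation \cite{McCann}. Quantile points, and the fact that ordered perturbations only widen gaps, appear in the lower bound of Ben Arous and Guionnet \cite{BAG}; see also \cite[Sec.~2.6]{AGZ}. Shrinking a simplex towards a good point is the device with which Blum and Kalai analyzed universal portfolios \cite{BK}. Separating and smearing the particles was used for concentration inequalities in \cite{MMS}, and discrete and continuous energies on the line are compared quantitatively in \cite{vMT}. Our proof of convexity uses P\'olya's decomposition into triangular kernels \cite{Polya}, in the form given in \cite[Example~2.3]{RV}. The minimizer is Wachter's law \cite{Wachter}, which we check by the classical equilibrium condition \cite[Ch.~I]{ST}. What is new, to our knowledge, is the reduction of both probability bounds to the one mixing inequality, together with the resulting finite-size estimate.

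\subsection{Outline}

Section~\ref{sec:model} fixes the model and the notation. Section~\ref{sec:gas} states the theorem and proves the mixing inequality and the finite-size bounds. Section~\ref{sec:conclusion} discusses the scope of the method. The proof of the theorem is completed in Appendix~\ref{app:proof}. Appendix~\ref{app:ratios}, which that proof does not use, extends the limits to dimension ratios that merely converge.

\section{System Model}
\label{sec:model}

As in \cite{KMV}, the channel is $\mathbf{y}=\bU\mathbf{x}+\mathbf{z}$, where $\bU$ is the upper left $N_r\times N_t$ block of a Haar distributed $N\times N$ unitary matrix, known to the receiver. The input and the noise are isotropic complex Gaussian vectors, and $\rho>0$ is the signal-to-noise ratio. We write $n=N_t$ and assume
\[
\beta=\frac{N_r}{n}\ge1,\qquad n_0=\frac{N-N_t-N_r}{n}\ge0 .
\]
In terms of the eigenvalues $\blambda=(\lambda_1,\dots,\lambda_n)$ of $\bU^\dagger\bU$, the mutual information per transmitting channel is
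\[
I_N(\blambda)=\frac1n\sum_{i=1}^n\log(1+\rho\lambda_i).
\]
The unordered eigenvalues form a Jacobi ensemble \cite[Thm.~2.2]{Collins}, \cite[Lemma~1.1]{HP06}. That is, their density on $(0,1)^n$ is proportional to $e^{-n^2E(\blambda)}$, where
\begin{align}
E(\blambda)&=\frac1n\sum_iV(\lambda_i)-\frac1{n^2}\sum_{i\ne j}\log|\lambda_i-\lambda_j|,\label{eq:Edisc}\\
V(x)&=-(\beta-1)\log x-n_0\log(1-x).\nonumber
\end{align}

\subsection{Statement of Problem}

Let $\cX$ be the set of Borel probability measures on $(0,1)$. For $p\in\cX$ put
\begin{align}
\cE[p]&=\int V\,dp-\iint\log|x-y|\,dp(x)\,dp(y),\label{eq:Econt}\\
I[p]&=\int\log(1+\rho x)\,dp(x).\nonumber
\end{align}
Both $V$ and $-\log|x-y|$ are nonnegative, so $\cE[p]\in[0,\infty]$ is always defined. For an interval $J\subseteq\RR$ we define the constrained energy and the constrained free energy by
\begin{align*}
\cE(J)&=\inf\{\cE[p]:\ p\in\cX,\ I[p]\in J\},\\
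F(J)&=-\frac1{n^2}\log\int_{\{\blambda\in(0,1)^n:\,I_N(\blambda)\in J\}}e^{-n^2E(\blambda)}\,d\blambda ,
\end{align*}
with $\inf\emptyset=\infty$ and $\log0=-\infty$. We abbreviate
\[
\cE_0=\cE(\RR),\quad \cE_-(r)=\cE((-\infty,r]),\quad \cE_+(r)=\cE((r,\infty)).
\]
Since
\begin{equation}\label{eq:PF}
\frac1{n^2}\log P(I_N\in J)=F(\RR)-F(J),
\end{equation}
the problem is to compare $F$ with $\cE$.

\section{Coulomb Gas Methodology}
\label{sec:gas}

The next two statements are Theorem~1 and Corollary~2 of \cite{KMV}, with an error term added.

\begin{theorem}[Outage Exponent]\label{thm:main}
Fix $\beta\ge1$, $n_0\ge0$ and $\rho>0$.
\begin{enumerate}
\item The functional $\cE[p]$ is convex on $\cX$.
\item It has exactly one minimizer in $\cX$. This minimizer has a density $p_0$, given in \eqref{eq:p0}.
\item For every $r\in\RR$,
\begin{equation}\label{eq:lower-tail}
\lim_{n\to\infty}\frac1{n^2}\log P(I_N\le r)=\cE_0-\cE_-(r).
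\end{equation}
For each fixed $r>0$ the error is $O(\log n/n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:upper}
Under the same assumptions, for every $r\in\RR$,
\begin{equation}\label{eq:upper-tail}
\lim_{n\to\infty}\frac1{n^2}\log P(I_N>r)=\cE_0-\cE_+(r).
\end{equation}
For each fixed $r<\log(1+\rho)$ the error is $O(\log n/n)$.
\end{corollary}

Both are proved in Appendix~\ref{app:proof} from the estimates of this section, in which $n$ is fixed and
\[
\varepsilon=\frac1{n+1}.
\]

\subsection{The Mixing Inequality}

Let $\cQ$ be the convex set of nondecreasing functions $Q:(0,1)\to(0,1)$. If $t$ is uniform on $(0,1)$, the law of $Q(t)$ belongs to $\cX$. Every $p\in\cX$ arises in this way from its quantile function. We write $\cE[Q]$ and $I[Q]$ for the values of $\cE$ and $I$ at this law. Thus
\begin{equation}\label{eq:EQ}
\cE[Q]=\int_0^1\!V(Q(t))\,dt-\int_0^1\!\!\int_0^1\!\log|Q(t)-Q(s)|\,ds\,dt .
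\end{equation}
Since $\log(1+\rho x)$ is $\rho$-Lipschitz on $(0,1)$,
\begin{equation}\label{eq:Lip}
|I[Q]-I[R]|\le\rho\int_0^1|Q-R|\,dt\qquad(Q,R\in\cQ).
\end{equation}

Divide $(0,1)$ into consecutive cells $B_1,\dots,B_n$ of length $1/n$. Define $E(Q)$ as the right-hand side of \eqref{eq:EQ} with the diagonal squares $B_i\times B_i$ left out of the double integral. Then $E(Q)\le\cE[Q]$. We identify an ordered vector $\blambda\in(0,1)^n$ with the step function equal to $\lambda_i$ on $B_i$. For this function, $E$ is exactly \eqref{eq:Edisc} and $I$ is exactly $I_N(\blambda)$.

\begin{lemma}[Mixing]\label{lem:mix}
For all $Q,R\in\cQ$,
\[
E\bigl((1-\varepsilon)Q+\varepsilon R\bigr)\le E(Q)+\frac{\beta+n_0}{n}.
\]
\end{lemma}

\begin{proof}
Call the numbers $Q(t)$, $1-Q(t)$ and $Q(t)-Q(s)$, $s<t$, the \emph{gaps} of $Q$. Then $E(Q)$ is an integral of $-\log(\text{gap})$ against a positive measure of total mass at most $(\beta-1)+n_0+1$. Each gap is a nonnegative affine function on $\cQ$. So each gap of the mixture is at least $1-\varepsilon$ times the corresponding gap of $Q$, and $-\log(\text{gap})$ grows by at most $-\log(1-\varepsilon)=\log(1+1/n)\le1/n$.
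\end{proof}

\subsection{Bounds for a Finite Number of Channels}

For an interval $J$ let $J^\delta=J+[-\delta,\delta]$, and set
\[
\delta=\frac{2\rho}{n},\qquad \eta=\frac{\beta+n_0+\frac32+2\log(n+1)}{n}.
\]

\begin{proposition}\label{prop:finite}
For every $n\ge1$ and every interval $J\subseteq\RR$,
\begin{equation}\label{eq:two}
\cE(J^\delta)\le F(J)+\eta,\qquad F(J^\delta)\le\cE(J)+\eta .
\end{equation}
\end{proposition}

\begin{proof}
\emph{First inequality: mixing with the identity.} Let $\blambda$ be ordered, with $I_N(\blambda)\in J$, and put
\[
Q(t)=(1-\varepsilon)\blambda(t)+\varepsilon t .
\]
By \eqref{eq:Lip}, $I[Q]\in J^\delta$. On a diagonal square $|Q(t)-Q(s)|=\varepsilon|t-s|$. As $\int_0^1\!\int_0^1\log|t-s|\,ds\,dt=-\frac32$, Lemma~\ref{lem:mix} gives
\[
\cE(J^\delta)\le\cE[Q]=E(Q)+\frac{\log(n/\varepsilon)+\frac32}{n}\le E(\blambda)+\eta .
\]
By symmetry, $E(\blambda)\ge\cE(J^\delta)-\eta$ on the whole domain of integration in $F(J)$. This domain has volume at most $1$, so $F(J)\ge\cE(J^\delta)-\eta$.

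\emph{Second inequality: mixing with all ordered vectors.} Let $Q\in\cQ$ satisfy $I[Q]\in J$ and $\cE[Q]<\infty$; if there is none, there is nothing to prove. Let $\bq$ be the ordered vector of cell averages $q_i=n\int_{B_i}Q\,dt$. The gaps $q_i$, $1-q_i$ and $q_j-q_i$, $i<j$, are the averages of the corresponding gaps of $Q$ over $B_i$ or $B_i\times B_j$. Jensen's inequality for $-\log$ therefore gives
\[
E(\bq)\le E(Q)\le\cE[Q].
\]
Moreover $\int_0^1|Q-\bq|\,dt\le1/n$, because the oscillations of $Q$ on the cells add up to at most $1$.

Let $\bw$ range over the simplex $0<w_1<\dots<w_n<1$ and put $\blambda=(1-\varepsilon)\bq+\varepsilon\bw$. By \eqref{eq:Lip} and Lemma~\ref{lem:mix},
\[
I_N(\blambda)\in J^\delta,\qquad E(\blambda)\le\cE[Q]+\frac{\beta+n_0}{n}.
\]
These vectors are strictly ordered and fill a set of volume $\varepsilon^n/n!$. Together with their permutations they fill a set of volume $\varepsilon^n$. Integrating over this set alone, we get
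\[
F(J^\delta)\le\cE[Q]+\frac{\beta+n_0+\log(n+1)}{n}\le\cE[Q]+\eta .
\]
Now take the infimum over $Q$.
\end{proof}

\subsection{The Outage Probability}

With $J=\RR$, Proposition~\ref{prop:finite} gives $|F(\RR)-\cE_0|\le\eta$, which takes care of the partition function. Next apply the first inequality in \eqref{eq:two} to $(-\infty,r]$ and the second to $(-\infty,r-\delta]$. By \eqref{eq:PF}, for every $n\ge1$ and $r\in\RR$,
\begin{multline}\label{eq:sandwich}
\cE_0-\cE_-(r-\delta)-2\eta\le\frac1{n^2}\log P(I_N\le r)\\
\le\cE_0-\cE_-(r+\delta)+2\eta .
\end{multline}
In the same way, the intervals $(r,\infty)$ and $(r+\delta,\infty)$ give
\begin{multline}\label{eq:sandwich2}
\cE_0-\cE_+(r+\delta)-2\eta\le\frac1{n^2}\log P(I_N>r)\\
\le\cE_0-\cE_+(r-\delta)+2\eta .
\end{multline}

The elements of $\cX$ are written as densities in \cite{KMV}, and our proof covers that reading too. The function $Q$ built for the first inequality satisfies $Q(t)-Q(s)\ge\varepsilon(t-s)$ for $s<t$, so its law has a density bounded by $1/\varepsilon$. Hence Proposition~\ref{prop:finite} and Appendix~\ref{app:proof} hold unchanged if all infima are restricted to measures with a density.

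\section{Conclusion}
\label{sec:conclusion}

We have obtained the variational formula for the outage exponent of the Jacobi channel from one inequality for ordered configurations. The formula holds at every finite size, up to a shift of $2\rho/n$ in the rate and an explicit error of order $\log n/n$ in the exponent. Proposition~\ref{prop:finite} uses the mutual information only through \eqref{eq:Lip}, so it holds for any Lipschitz linear statistic of the eigenvalues, with $\rho$ replaced by the Lipschitz constant. The argument does depend on the ordering of the real line, and it does not replace the general theorems of \cite{GZ,WZ} for gases in higher dimension. For the explicit solution of the constrained minimization we refer to \cite{KMV}.

\appendices

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:upper}}
\label{app:proof}

\subsubsection{Convexity}

For $x,y\in(0,1)$, direct integration gives
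\[
-\log|x-y|=\int_{(0,1]}\bigl(s-|x-y|\bigr)_+\,\nu(ds),
\]
where $\nu$ is $s^{-2}ds$ plus a unit mass at $s=1$. Both sides are infinite if $x=y$. The integrand is the length of the set of $u\in\RR$ for which $(u-s,u]$ contains both $x$ and $y$. Put $h_p(u,s)=p((u-s,u])$. By Tonelli's theorem, for $p,q\in\cX$,
\begin{equation}\label{eq:inner}
-\iint\log|x-y|\,dp(x)\,dq(y)=\langle h_p,h_q\rangle ,
\end{equation}
where the inner product, possibly infinite, is taken with respect to $du\,\nu(ds)$. Hence
\begin{equation}\label{eq:square}
\cE[p]=\int V\,dp+\|h_p\|^2 .
\end{equation}
This is convex, because $h_p$ is linear in $p$.

\subsubsection{Existence and Uniqueness}

Let $\kappa=1+\beta+n_0$ and
\[
a,b=\kappa^{-2}\Bigl(\sqrt{\beta(\beta+n_0)}\mp\sqrt{1+n_0}\Bigr)^2 .
\]
Then $0\le a<b$, and $b\le1$ by the Cauchy--Schwarz inequality. Expanding the squares gives
\begin{equation}\label{eq:ab}
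\kappa\sqrt{ab}=\beta-1,\qquad \kappa\sqrt{(1-a)(1-b)}=n_0 .
\end{equation}
We show that the unique minimizer has the density\footnote{This is the density intended in \cite{KMV}. The arXiv text prints it without the prefactor $\kappa$, and with $\kappa^{-1}$ in place of $\kappa^{-2}$ in the endpoints.}
\begin{equation}\label{eq:p0}
p_0(x)=\frac{\kappa\sqrt{(x-a)(b-x)}}{2\pi x(1-x)},\qquad a<x<b,
\end{equation}
extended by zero. Since $(x-a)(b-x)\le x(1-x)$ on $(a,b)$, we have $p_0(x)\le\kappa/\sqrt{(x-a)(b-x)}$ and so $p_0\in L^{3/2}$. By H\"older's inequality, $\int\log|x-y|\,p_0(y)\,dy$ is bounded for $x\in[0,1]$. In particular the integrals in \eqref{eq:Econt} are finite for $p_0$.

Let $S(z)=\sqrt{(z-a)(z-b)}$ be the branch that is holomorphic off $[a,b]$ with $S(z)\sim z$ at infinity. It is negative to the left of $a$ and positive to the right of $b$. With $V'(z)=-(\beta-1)/z+n_0/(1-z)$, put
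\[
G(z)=\frac12\left(V'(z)-\frac{\kappa S(z)}{z(1-z)}\right).
\]
By \eqref{eq:ab}, the pole at $0$ cancels if $a>0$, and the pole at $1$ cancels if $b<1$. If $a=0$ then $\beta=1$, and $G(z)=O(|z|^{-1/2})$ near $0$. If $b=1$ then $n_0=0$, and $G(z)=O(|1-z|^{-1/2})$ near $1$. In all cases $G$ is holomorphic off $[a,b]$ and $G(z)\sim1/z$ at infinity. On $(a,b)$ its boundary values are $G(y\pm\ii0)=\frac12V'(y)\mp\ii\pi p_0(y)$. Cauchy's formula, with the contour shrunk onto $[a,b]$, yields
\[
G(z)=\int_a^b\frac{p_0(y)}{z-y}\,dy .
\]
Letting $z\to\infty$ shows that $p_0$ has mass $1$.

Now consider the total potential
\[
W(x)=V(x)-2\int\log|x-y|\,p_0(y)\,dy,\qquad 0<x<1 .
\]
For $\tau>0$, the $x$-derivative of $\int\log|x+\ii\tau-y|\,p_0(y)\,dy$ is $\re G(x+\ii\tau)$. As $\tau\downarrow0$, the integral converges monotonically and the derivative converges locally uniformly on $(0,1)$. So $W$ is continuously differentiable, and
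\[
W'(x)=V'(x)-2\re G(x+\ii0)=\frac{\kappa\re S(x+\ii0)}{x(1-x)} .
\]
This is negative on $(0,a)$, zero on $(a,b)$ and positive on $(b,1)$. Thus $W$ equals a constant $c$ on $(a,b)$, and $W\ge c$ on $(0,1)$.

Let $p\in\cX$ have finite energy. Expanding \eqref{eq:square} around $p_0$ and using \eqref{eq:inner}, we find
\[
\cE[p]-\cE[p_0]=\int(W-c)\,dp+\|h_p-h_{p_0}\|^2\ge0 .
\]
Since $\nu$ has an atom at $1$, equality forces $h_p(u,1)=h_{p_0}(u,1)$ for almost all $u$. For $u\in(0,1)$ these are the distribution functions of $p$ and $p_0$, so $p=p_0$.

\subsubsection{Exponential Asymptotes of the Two Tails}

For $r\le0$, neither $I_N\le r$ nor $I[p]\le r$ is possible, and both sides of \eqref{eq:lower-tail} equal $-\infty$. For $r>0$, the uniform law on a short interval with left endpoint $0$ shows that $\cE_-(r)<\infty$. As $\cE[p]$ is convex and $I[p]$ is linear, $\cE_-$ is a finite convex function on $(0,\infty)$. It is therefore locally Lipschitz there, and $\cE_-(r\pm\delta)=\cE_-(r)+O(1/n)$. Inserting this in \eqref{eq:sandwich} proves \eqref{eq:lower-tail} with error $O(\log n/n)$.

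Likewise, both sides of \eqref{eq:upper-tail} equal $-\infty$ for $r\ge\log(1+\rho)$. For smaller $r$, the uniform law on a short interval with right endpoint $1$ shows that $\cE_+(r)<\infty$. So $\cE_+$ is finite and convex on $(-\infty,\log(1+\rho))$, and \eqref{eq:sandwich2} proves Corollary~\ref{cor:upper}. \hfill$\square$

\section{Converging Dimension Ratios}
\label{app:ratios}

Suppose that the ratios at size $n$ are $\tilde\beta\ge1$ and $\tilde n_0\ge0$, and that $\theta=|\tilde\beta-\beta|+|\tilde n_0-n_0|\to0$. We show that the limits \eqref{eq:lower-tail} and \eqref{eq:upper-tail} remain valid, without claiming an error term. A tilde marks quantities formed with $\tilde\beta$ and $\tilde n_0$. Sizes with $\theta=0$ are already covered, so let $0<\theta<1$.

For $Q\in\cQ$ put $Q_\theta=(1-\theta)Q+\theta/2$. Its gaps are at least $1-\theta$ times those of $Q$. Its values lie in $[\theta/2,1-\theta/2]$, where $|\tilde V-V|\le\theta\log(2/\theta)$. Hence $\tilde\cE[Q_\theta]\le\cE[Q]+\omega$ and $\cE[Q_\theta]\le\tilde\cE[Q]+\omega$, where
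\[
\omega=\theta\log(2/\theta)-(\beta+n_0+1)\log(1-\theta).
\]
By \eqref{eq:Lip}, for every interval $J$,
\[
\tilde\cE(J^{\rho\theta})\le\cE(J)+\omega,\qquad \cE(J^{\rho\theta})\le\tilde\cE(J)+\omega .
\]
Combine this with Proposition~\ref{prop:finite} for $\tilde F$ and $\tilde\cE$. It follows that \eqref{eq:two} holds between $\tilde F$ and $\cE$, with $\delta+\rho\theta$ in place of $\delta$ and $\tilde\eta+\omega$ in place of $\eta$. Both quantities tend to zero, so the last step of Appendix~\ref{app:proof} gives the two limits.

\begin{thebibliography}{99}

\bibitem{Winzer}
P.~J. Winzer and G.~J. Foschini, ``MIMO capacities and outage probabilities in spatially multiplexed optical transport systems,'' \emph{Opt. Express}, vol.~19, pp. 16\,680--16\,696, 2011.

\bibitem{Dar}
R.~Dar, M.~Feder, and M.~Shtaif, ``The Jacobi MIMO channel,'' arXiv:1202.0305, 2012.

\bibitem{KMV}
A.~Karadimitrakis, A.~L. Moustakas, and P.~Vivo, ``Outage capacity for the optical MIMO channel,'' arXiv:1302.0614, 2013.

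\bibitem{BAG}
G.~Ben~Arous and A.~Guionnet, ``Large deviations for Wigner's law and Voiculescu's non-commutative entropy,'' \emph{Probab. Theory Relat. Fields}, vol. 108, pp. 517--542, 1997.

\bibitem{HP98}
F.~Hiai and D.~Petz, ``Eigenvalue density of the Wishart matrix and large deviations,'' \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol.~1, pp. 633--646, 1998.

\bibitem{HP06}
F.~Hiai and D.~Petz, ``Large deviations for functions of two random projection matrices,'' \emph{Acta Sci. Math. (Szeged)}, vol.~72, 2006, arXiv:math/0504435.

\bibitem{GZ}
D.~Garc\'ia-Zelada, ``A large deviation principle for empirical measures on Polish spaces: Application to singular Gibbs measures on manifolds,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~55, 2019, arXiv:1703.02680.

\bibitem{WZ}
S.~Wang and Q.~Zeng, ``Lower tail large deviations of the extreme eigenvalue of $\beta$-ensembles,'' arXiv:2611.41242, 2026.

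\bibitem{McCann}
R.~J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol. 128, pp. 153--179, 1997.

\bibitem{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.

\bibitem{BK}
A.~Blum and A.~Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, pp. 193--205, 1999.

\bibitem{MMS}
M.~Ma\"ida and \'E.~Maurel-Segala, ``Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices,'' \emph{Probab. Theory Relat. Fields}, vol. 159, 2014, arXiv:1204.3208.

\bibitem{vMT}
P.~van Meurs and K.~Tanaka, ``Convergence rates for energies of interacting particles whose distribution spreads out as their number increases,'' arXiv:2204.02672, 2022.

\bibitem{Polya}
G.~P\'olya, ``Remarks on characteristic functions,'' in \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, 1949, pp. 115--123.

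\bibitem{RV}
R.~Robert and V.~Vargas, ``Gaussian multiplicative chaos revisited,'' \emph{Ann. Probab.}, vol.~38, 2010, arXiv:0807.1030.

\bibitem{Wachter}
K.~W. Wachter, ``The limiting empirical measure of multiple discriminant ratios,'' \emph{Ann. Statist.}, vol.~8, pp. 937--957, 1980.

\bibitem{ST}
E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Collins}
B.~Collins, ``Product of random projections, Jacobi ensembles and universality problems arising from free probability,'' \emph{Probab. Theory Relat. Fields}, vol. 133, pp. 315--344, 2005.

\end{thebibliography}

\end{document}
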